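# What Should Politicians Know? Divisible Benefits, Swing Voters, and Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two politicians promise divisible benefits to an electorate of partisans and of swing voters who back the larger promise. The winner keeps the unspent budget. I characterize every distribution of benefits that arises in equilibrium under some voter data, where the data may be noisy, private, and arbitrarily correlated. With equal needs and concave utility, every equilibrium is weakly worse for voters than one in which the politician with the larger partisan base knows nothing and her rival holds a list of swing voters. If the bases are equal, the best list is empty, while private lists can direct most of the budget to a group whose size is of the order of the squared share of swing voters. For equal bases and needs that vary independently of politics, I give a necessary and sufficient condition for political data to improve on data about needs.

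**Keywords:** voter data; distributive politics; information design; all-pay auctions

**JEL Classification Numbers:** D44, D72, D82.

## 1 Introduction

Which voter data should politicians be allowed to hold? Senkov and Samsonov (2024) compare a world where politicians know everything about voters with one where they know nothing, and find that either can be better. A lawmaker has many more options. Campaign databases are incomplete, noisy, and different across parties, and regulation can affect each of these features. Choosing among the options requires knowing what any data can do to the allocation of public money.

I answer this question in a model where an Incumbent and a Challenger promise divisible benefits, as in Myerson (1993). A share $p$ of voters are swing voters, who support the politician promising them more. The others are partisans, and the Incumbent has at least as many of them as the Challenger. Each politician observes a signal about each voter, and the joint distribution of the signals is unrestricted.

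The main result describes all equilibrium distributions of benefits. Under any data, positive benefits have a nonincreasing density, so data can never bring voters close to equal treatment. Three further restrictions cap the number of recipients, cap the largest benefit, and require enough large benefits to deter a uniform counteroffer. These conditions are also sufficient. For every distribution that meets them, I construct data and an equilibrium that generate it.

First, consider the best data when voters have equal needs and concave utility. Data that both politicians observe leave spending unchanged and make benefits weakly more unequal. Data held by the Challenger alone can force the Incumbent to spend more. Every equilibrium under any data is weakly worse for voters than a simple arrangement in which the Incumbent learns nothing and the Challenger receives a list of swing voters. Unless the Incumbent's lead is very large, one list is best for all increasing concave utility functions. It is just long enough to make her spend the whole budget. If she has no lead, a ban on voter data is optimal.

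Next, consider the worst data when the partisan bases are equal. With complete information, the budget is spread over the $p$ swing voters. Private lists that overlap only slightly can direct most of it to a group of size of order $p^2$. Competition is weak for voters whom only one politician has identified, and the money flows to the few whom both are known to have identified.

To illustrate, suppose that one voter in ten is a swing voter. With equal bases, no data observed by both politicians give more than 20 percent of the budget to one percent of voters. Private lists can give them 82 percent. If instead the bases are 47 and 43 percent, the Incumbent spends 60 percent of the budget under any commonly observed data. Giving the Challenger alone a list of swing voters that covers about 4.4 percent of the electorate makes her spend all of it.

Finally, let needs vary independently of politics, again with equal bases. I give an exact condition under which data on needs alone support the best outcome. When needs are income shortfalls, political data can improve on that outcome if and only if the budget per voter is below the average shortfall.

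Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 discusses their limits. Appendix A contains the proofs, and Appendix B considers more politicians and small ideological stakes.

## 2 Literature

The closest papers are Senkov and Samsonov (2024) and Myerson (1993). From the first I take the question, the division of voters into partisans and swing voters, and the winner who keeps what she does not spend. Their benefit is indivisible and need is tied to ideology, so their model is not a special case of mine. From the second I take divisible promises under an average budget constraint. Myerson shows that two candidates facing identical voters promise uniformly distributed benefits. Lizzeri and Persico (2001) add a public good, and Kovenock and Roberson (2008) add observable partisan attachments. Sahuguet and Persico (2006) use Lagrange multipliers to turn such games into all-pay auctions, a device that I also use. In these papers, as in Lindbeck and Weibull (1987) and Dixit and Londregan (1996), the politicians' information about voters is fixed. Eguia and Nicolò (2019) vary what voters know.

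Ranging over all information structures follows Bergemann, Brooks, and Morris (2015), and treating signals as recommendations follows Bergemann and Morris (2016). Bergemann, Brooks, and Morris (2017) find the lowest revenue of a first-price auction over all information structures. I borrow two of their ideas: the deviation that raises a range of bids to a common level, and independent signals whose maximum determines a common value.

In my model, the contest for one voter is an all-pay auction with a common value of zero or one. Einy et al. (2013), Siegel (2014), Rentschler and Turocy (2016), and Chi, Murto, and Välimäki (2019) solve all-pay auctions with common or interdependent values for particular classes of signals. Versions of the fact that both bidders have the same ex ante bid distribution appear in the first two. Pavlov (2023) studies correlated equilibria of all-pay auctions, and Paarporn et al. (2019) study budget allocation games with one informed player. To my knowledge, neither the monotonicity of the density under arbitrary signals nor the characterization of attainable distributions was previously known.

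## 3 Model

### 3.1 Motivation

The model isolates one thing that a campaign learns from data: whether a voter can be moved by a promise. A benefit may be a transfer, a tax credit, or local spending without spillovers. A signal may be a postal code, a turnout record, or a score bought from a data broker. A voter who responds to promises with some probability is covered as well, since this only limits what the data reveal.

### 3.2 Voters, data, and promises

An Incumbent ($I$, she) and a Challenger ($C$, he) face a unit measure of voters. A measure $p\in(0,1)$ are swing voters. Politician $i$ has $\frac12-p_i$ partisans, where $p_I+p_C=p$. Thus $i$ needs a measure $p_i$ of swing voters to reach half of the vote.

*Data* are a joint distribution of a voter's type and two signals, one for each politician, in standard Borel spaces. This distribution is commonly known. Data are *common* if the two signals coincide. Probabilities are identified with population shares.

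Politicians move simultaneously. A strategy of $i$ maps her signal into a possibly random promise $X_i\ge0$, subject to $EX_i\le v$, where $v>0$ is the budget. The politicians randomize independently. A partisan votes for her own politician. A swing voter votes for the larger promise and tosses a coin if the promises are equal. The politician with a majority wins, delivers her promises, and receives $v-EX_i$. The loser receives zero.

### 3.3 Social welfare of voters

A voter's *benefit* $X$ is the promise that the winner made to her. Until Proposition 5, voters have equal needs and welfare is $Eu(X)$, where $u$ is nondecreasing and concave. One distribution of benefits *dominates* another if it gives weakly higher welfare for every such $u$. Equivalently, it has a weakly higher $E\min\{X,c\}$ for every $c\ge0$. I omit ideological payoffs, which add a constant once the winner is fixed.

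### 3.4 Assumptions

**Assumption 1.** $0<p_I\le p_C$.

Each politician needs some swing voters, and the Incumbent needs weakly fewer. The electorate is *balanced* if $p_I=p_C=p/2$.

### 3.5 Solution concept

I study Nash equilibria of the game between the politicians. A tied election is awarded to a designated politician $W$, and the other is called $L$. Lemma 1 in the Appendix shows that every equilibrium has a tied vote, so $W$ wins. Senkov and Samsonov set $W=I$. I allow either choice, so that data under which the Challenger prevails are also covered. Statements about every equilibrium refer to both choices.

## 4 Analysis

Common data provide a benchmark. They include both no information and complete information.

**Proposition 1.** *Suppose that data are common, and let $\beta$ be the probability that a voter is a swing voter given her signal. An equilibrium with $W=I$ exists. In every equilibrium, conditional on the signal, the benefit is zero with probability $1-2p_I/p$ and is otherwise uniform on $[0,2v\beta/p]$.*

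Spending is $2vp_I/p$ under all common data, and no benefit exceeds $2v/p$. More informative common data spread out $\beta$, and therefore spread out benefits.

The next Proposition is the main result. It removes every restriction on the data.

**Proposition 2.** *Fix $W$. A distribution on $[0,\infty)$ with tail $T(b)=\Pr(X>b)$ and mean $s$ is the distribution of benefits in some equilibrium under some data if and only if $0<s\le v$ and the following conditions hold.*

*(i) $T$ is convex on $[0,\infty)$, and $T(0)\le s/v$.*

*(ii) There is $r\in(0,p_I]$ such that $T(s/r)=0$ and, for all $b\ge0$,*

$$
T(b)\ \ge\ \max\Big\{p_W+r,\ \frac sv\,(p_L+r)\Big\}-\frac{rb}{v}. \tag{1}
$$

Convexity of $T$ means that positive benefits have a nonincreasing density. To see where this comes from, take an interval of promises. One politician could cut all her promises in the interval to its bottom. Her rival could raise all of his to its top. Every vote that the first deviation loses is a vote that the second would gain. Both deviations are unprofitable only if promises in the interval lie, on average, in its lower half. Neither deviation needs any information beyond the politician's own promise, so the argument works for all data.

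The ratios $r/s$ and $r/v$ are the votes that an extra unit of money brings to the winner and the loser. No promise is worth making if its cost exceeds the value of one vote, which gives the cap $s/r$. Inequality (1) comes from each politician's option of promising $b$ to everyone. For the converse, I pair the two politicians' promises across swing voters so that every deviation is deterred. The remaining promises go to partisans.

One consequence is that benefits are always a mean-preserving spread of the uniform distribution on $[0,2s]$. No data can push their Gini coefficient below $1/3$.

I now turn to the best data. Under an *$\ell$-list*, the Incumbent observes nothing, and the Challenger observes who belongs to a given set of swing voters of measure $\ell$. Define

$$
\ell^*=\frac{p_C-p_I}{1-p},\qquad \bar\ell=\min\{p,\ell^*\},\qquad s_\ell=\frac{2vp_I}{p-\ell(1-p)}.
$$

The number $\ell^*$ is the Incumbent's lead among partisans as a share of all partisans.

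**Proposition 3.** *(a) For $\ell\in[0,\bar\ell]$, the $\ell$-list has an equilibrium with $W=I$. All such equilibria have the same distribution of benefits $F_\ell$, and its mean is $s_\ell$.*

*(b) The distribution of benefits in every equilibrium under any data is dominated by $F_\ell$ for some $\ell\in[0,\bar\ell]$.*

*(c) If $p_I\ge p^2/(1+p)$, then $\bar\ell=\ell^*$, the mean of $F_{\ell^*}$ is $v$, and $F_{\ell^*}$ dominates the distribution of benefits in every equilibrium under any data. In particular, giving politicians no data is optimal in a balanced electorate.*

A list makes the Challenger's money more productive, and the Incumbent must respond with more spending. Since she is uninformed, her response reaches the whole population. The cost is that she must match the large promises that he makes to listed voters, which raises inequality. Under the condition in (c), the extra spending outweighs this cost. For $p=0.1$, the condition holds whenever she needs at least one swing voter in eleven.

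For the worst data, fix $m\in[0,p]$ and define $\eta\in[0,1)$ by $(1-m)(1-\eta)^2=1-p$. Under *fragmented lists*, both politicians observe a common list of measure $m$. Every other voter appears on each politician's private list with probability $\eta$, independently across the two lists. The swing voters are exactly those on at least one list. Let

$$
r_m=\frac{m+(1-m)\eta^2}{2},\qquad \zeta=1-\sqrt{1-p}.
$$

**Proposition 4.** *Suppose that the electorate is balanced.*

*(a) Fragmented lists have an equilibrium in which the whole budget is spent and benefits on the common list are uniform on $[0,v/r_m]$. Voters on that list receive a share $m/(2r_m)\ge m/(m+\zeta^2)$ of the budget.*

*(b) In every equilibrium under any data, benefits are almost surely at most $2v/\zeta^2$. No smaller bound is valid.*

*(c) The distribution of benefits in every equilibrium that spends the whole budget dominates one of the distributions in (a).*

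Since $\zeta\le p$, a common list of size $9p^2$ receives at least 90 percent of the budget when $p\le1/9$. The table compares three regimes in a balanced electorate with $p=0.1$.

| Data | Largest benefit | Budget share of the top 1% |
|---|---|---|
| None | $2v$ | about 2% |
| Complete and common | $20v$ | 19% |
| Fragmented lists, $m=0.01$ | about $165v$ | at least 82% |

So far, data could not help by locating the needy. Now let each voter have a need $q$, uniform on $[0,1]$ and independent of her political type. Data may depend on $q$ in any way. Welfare is $Eu(X,q)$. I assume that $u$ is increasing and concave in $x$, that $u$ and $u_x$ are continuous, and that $u_x$ is nondecreasing in $q$.

In a balanced electorate, let the winner observe only $q$ and the loser observe nothing. There is then an equilibrium in which the winner promises $2vq$ and the loser randomizes uniformly on $[0,2v]$. Call it the *need-based equilibrium*, and write $w(q)=u_x(2vq,q)$.

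**Proposition 5.** *Suppose that the electorate is balanced and needs are as just described. The need-based equilibrium maximizes welfare over all data and all equilibria if and only if*

$$
\int_a^1(q-a)\,w(q)\,dq\ \le\ (1-a)^2\int_0^1 q\,w(q)\,dq\qquad\text{for all }a\in(0,1). \tag{2}
$$

*Data whose pair of signals is independent of being a swing voter never improve on it. If $u(x,q)=U(x-\alpha q)$, where $\alpha>0$ and $U$ is strictly concave, then (2) holds if and only if $v\ge\alpha/2$.*

Political data are needed only to make benefits more dispersed than the uniform distribution. This is useful when the budget is small relative to differences in need. The contrast between small and large budgets in Senkov and Samsonov thus has a counterpart when all data are allowed.

## 5 Discussion

The results suggest that who holds the data matters as much as how accurate the data are. With equal needs, common data never help voters, exclusive data for the trailing politician can help, and fragmented data can be far more unequal in their effects than complete information. A comparison of the two extremes misses both the best and the worst regimes.

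The analysis has three limits. First, swing voters have no ideological stake. Appendix B shows that the restrictions in Proposition 2 survive as small stakes vanish. They need not hold with large stakes, where equal division can be an equilibrium (Lindbeck and Weibull, 1987).

Second, the upper and lower bounds hold in every equilibrium, but I do not claim that an equilibrium exists under all data. The constructions for Propositions 2, 4, and 5 exhibit one equilibrium. Uniqueness of the distribution of benefits is proved for common data and for the lists in Proposition 3.

Third, Proposition 2 holds however needs are related to politics, but Proposition 5 assumes independence. I have not found the best data when the two are correlated.

## Appendix

### A Proofs

Throughout, $j$ is the rival of $i$, $G_i$ is the distribution of $X_i$, and $V_i$ is the measure of swing voters who vote for $i$. I write $\pi(\cdot)$ for the measure of swing voters for whom an event holds.

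**Lemma 1.** *A pair of strategies within the budget is an equilibrium if and only if $V_i=p_i$ for both politicians, $EX_L=v$, and there are $\lambda_I,\lambda_C>0$ such that each $X_i$ maximizes $V_i-\lambda_iEX_i$ over all strategies with finite mean, affordable or not. In equilibrium, $s=EX_W>0$.*

*Proof.* To *thin* a strategy is to replace each promise by zero with a small probability $\varepsilon$. This multiplies spending by $1-\varepsilon$ and loses at most $\varepsilon$ votes.

Take an equilibrium. The winner spends a positive amount, since otherwise the loser could win every swing voter at a small cost. She has no strict majority, since otherwise she would thin. Hence $V_i=p_i$ and $W$ wins. No strategy costing at most $v$ gives $L$ more than $p_L$, and no strategy costing at most $s$ gives $W$ more than $p_W$. In either case, a thinned version would be a profitable deviation.

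Let $f_i(e)$ be the supremum of $V_i$ over strategies costing at most $e$, holding the rival's strategy fixed. It is nondecreasing, it is concave because strategies can be mixed, and it tends to $p>p_i$. We have shown that $f_W(s)=p_W$ and $f_L(v)=p_L$. Supergradients $\lambda_W,\lambda_L$ at these points are therefore positive. Every strategy satisfies the corresponding inequality

$$
V_W-\lambda_WEX_W\le p_W-\lambda_Ws,\qquad V_L-\lambda_LEX_L\le p_L-\lambda_Lv.
$$

Applying the second to $L$'s equilibrium strategy gives $EX_L=v$. Both bounds are thus attained.

Conversely, the conditions imply that $L$ cannot exceed $p_L$ within the budget and that $W$ cannot reach $p_W$ more cheaply. ∎

**Lemma 2.** *In equilibrium, the measures $\lambda_IG_I$ and $\lambda_CG_C$ coincide on $(0,\infty)$ and have a nonincreasing density there. The number $r=\lambda_IEX_I=\lambda_CEX_C$ lies in $(0,p_I]$. For both $i$, $X_i\le1/\lambda_i$ almost surely, and*

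$$
\Pr(X_i>b)\ge p_i+r-\lambda_jb\qquad\text{for all }b\ge0. \tag{3}
$$

*Proof.* Adding $\delta$ to all promises gains at least $\pi(X_I=X_C)/2$ votes and costs $\delta$. Hence $\pi(X_I=X_C)=0$.

Fix $0<a<a'<b$. If $i$ cuts every promise in $(a',b)$ to $a'$, she loses at most $\pi(a<X_j<X_i<b)$ votes. If $j$ raises every promise in $(a,b)$ to $b$, he gains at least that many. Lemma 1 and $a'\downarrow a$ give

$$
\int_{(a,b)}(x-a)\,\lambda_iG_i(dx)\ \le\ \pi(a<X_j<X_i<b)\ \le\ \int_{(a,b)}(b-x)\,\lambda_jG_j(dx).
$$

Convolve $\lambda_iG_i$ with a smooth probability density supported on $[-\delta,\delta]$, and call the result $n_i$. Averaging the outer inequality over translations of the interval gives

$$
\int_a^b(x-a)\,n_i(x)\,dx\le\int_a^b(b-x)\,n_j(x)\,dx\qquad(\delta<a<b).
$$

Divide by $(b-a)^2$ and let $b\downarrow a$ to get $n_i(a)\le n_j(a)$. By symmetry, $n_I=n_C$ on $(\delta,\infty)$. The inequality now reads $\int_a^b(2x-a-b)\,n_I(x)\,dx\le0$. Dividing by $(b-a)^3$ and taking the same limit gives $n_I'(a)\le0$.

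Let $\delta\to0$. The two measures coincide on $(0,\infty)$ and have a nonpositive distributional derivative there, so they have a nonincreasing density. Integrating $x$ against them shows that $r$ is well defined and positive.

Promising zero yields a nonnegative objective, so $p_i-r\ge0$. Withdrawing a promise above $1/\lambda_i$ loses at most one vote and strictly raises the objective, so $X_i\le1/\lambda_i$. Finally, by promising slightly more than $b$ to everyone, $j$ gets at least $p-\Pr(X_i>b)$ swing votes. Hence $p-\Pr(X_i>b)-\lambda_jb\le p_j-r$, which is (3). ∎

**Proof of Proposition 1.** If $\beta=0$, both politicians promise zero. For almost every other signal, Lemma 1 implies that promises form an equilibrium of a complete-information all-pay auction with values $\beta/\lambda_I$ and $\beta/\lambda_C$.

With values $y_1\ge y_2>0$, that auction has a unique equilibrium. Bidder 1 bids uniformly on $[0,y_2]$. Bidder 2 does so with probability $y_2/y_1$ and otherwise bids zero (Hillman and Riley, 1989; Baye, Kovenock, and de Vries, 1996).

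The politician with the larger multiplier therefore gets at most $p/2$ swing votes, with equality only if the multipliers are equal. Assumption 1 gives $\lambda_I\ge\lambda_C$ and $\lambda_C/\lambda_I=2p_I/p$. The Challenger spends $p/(2\lambda_I)$, and the Incumbent spends $2p_I/p$ times as much. The larger amount must be $v$, so $1/\lambda_I=2v/p$. If $p_I<p_C$, the Incumbent spends less than $v$ and must be the winner. If $p_I=p_C$, the strategies coincide. Conversely, these strategies satisfy Lemma 1 with $W=I$. ∎

**Proof of Proposition 2.** *Necessity.* By Lemma 2, $\lambda_W=r/s$, $\lambda_L=r/v$, the tail $T$ is convex, and $\Pr(X_L>b)=(v/s)T(b)$. This gives (i). The cap on $X_W$ gives $T(s/r)=0$, and the two inequalities (3) give (1).

*Sufficiency.* Set

$$
\lambda_W=r/s,\qquad \lambda_L=r/v,\qquad \kappa=\lambda_I\lambda_C,\qquad \bar x=s/r,\qquad N=\lambda_WT.
$$

Then $N$ has a nonincreasing density $n=-N'$ that vanishes above $\bar x$. Also $\bar x\le1/\lambda_i$ for both $i$, and $\int_0^\infty N=\int_0^\infty x\,n(x)\,dx=r$.

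Let $G_i$ be the distribution with tail $N/\lambda_i$, which exists by (i). Denote its atom at zero by $g_i$. The means of $G_W$ and $G_L$ are $s$ and $v$. Condition (ii) gives

$$
r\ \le\ p_i\ \le\ N(b)/\lambda_i+\lambda_jb-r\qquad\text{for all }b\ge0. \tag{4}
$$

I will construct measures $H_i$ on $\{(x,y):0\le y<x\}$. They describe the swing voters whom $i$ wins by promising $x$ against $y$. They must have three properties.

* **Incentives:** $n(x)\,dx\,dy\le H_i(dx,dy)\le\lambda_j\,dx\,G_j(dy)$.
* **Feasibility:** $S_i\le G_i$, where $S_i$ is the first marginal of $H_i$ plus the second marginal of $H_j$.
* **Votes:** $H_i$ has mass $p_i$.

*Step 1: two measures that satisfy Incentives.* Let $H_i^0=n(x)\,dx\,dy$. It has mass $r$, and it satisfies Incentives because $n(x)\le n(y)$ for $0<y<x$.

Choose $c\in[0,\bar x]$ such that $n\ge\kappa$ on $(0,c)$ and $n\le\kappa$ on $(c,\infty)$. On $[0,c]$, define the nonnegative measure $\rho_j(dy)=\lambda_jG_j(dy)-\kappa\,dy$. Its mass is

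$$
|\rho_j|=\lambda_j-N(c)-\kappa c=\int_c^{1/\lambda_i}(\kappa-n(t))\,dt.
$$

For $c<x<\bar x$, put

$$
d_i(x)=n(x)\Big(\frac1{\lambda_i}-x\Big)-N(x)=\int_x^{1/\lambda_i}(n(x)-n(t))\,dt.
$$

Comparing the two integrals shows that $0\le d_i(x)\le|\rho_j|$. Let $\theta_i(x)=d_i(x)/|\rho_j|\in[0,1]$, with $\theta_i=0$ if $|\rho_j|=0$. Define

$$
H_i^1(dx,dy)=
\begin{cases}
\lambda_j\,dx\,G_j(dy), & 0<x<c,\\
n(x)\,dx\,dy+\theta_i(x)\,dx\,\rho_j(dy), & c<x<\bar x,
\end{cases}
$$

and let $H_i^1$ vanish for $x>\bar x$. Clearly $H_i^1\ge H_i^0$. The upper bound in Incentives needs checking only for $y\le c<x$. There, $n(x)\,dy+\theta_i(x)\rho_j(dy)\le\kappa\,dy+\rho_j(dy)=\lambda_jG_j(dy)$.

The first marginal of $H_i^1$ has density $\lambda_j-N(x)$ below $c$. Above $c$, its density is $x\,n(x)+d_i(x)=n(x)/\lambda_i-N(x)$. Its mass is therefore $\lambda_jc+N(c)/\lambda_i-r$, which is at least $p_i$ by (4).

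*Step 2: the pair $(H_I^1,H_C^1)$ satisfies Feasibility.* Let $\Theta=\int_c^{\bar x}\theta_j(x)\,dx$, so that $c+\Theta\le\bar x\le1/\lambda_i$. Recall that $G_i$ has density $n/\lambda_i$.

For $x>c$, the second marginal of $H_j^1$ has density $N(x)$. So $S_i$ has density exactly $n(x)/\lambda_i$.

For $0<x<c$, the density of $S_i$ is

$$
\lambda_j-N(x)+n(x)(c-x)+N(c)+\Theta\,(n(x)-\kappa).
$$

Since $N(x)-N(c)\ge\kappa(c-x)$, this is at most

$$
\lambda_j+(n(x)-\kappa)(c-x+\Theta)\ \le\ \lambda_j+\frac{n(x)-\kappa}{\lambda_i}\ =\ \frac{n(x)}{\lambda_i}.
$$

The atom of $S_i$ at zero is $\lambda_ig_i(c+\Theta)\le g_i$.

*Step 3: the data.* For each $i$, let $H_i$ be a convex combination of $H_i^0$ and $H_i^1$ with mass $p_i$. Since $H_i^0\le H_i\le H_i^1$, all three properties hold.

Assign pairs of recommended promises to swing voters according to $H_I$ and $H_C$. The measures $G_i-S_i$ are nonnegative and have mass $1-p$. Assign pairs to partisans according to any measure with these marginals. Each politician's signal is her own recommendation, which has distribution $G_i$.

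If both follow the recommendations, they get $p_I$ and $p_C$ swing votes, $W$ spends $s$, and $L$ spends $v$. Suppose that $i$ instead promises $X'$, a possibly random function of her recommendation $X_i$. By the upper bound on $H_j$, she gains at most

$$
\pi(X_i<X_j\le X')\le\lambda_iE(X'-X_i)^+
$$

votes. By the lower bound on $H_i$, she loses at least

$$
\pi(X'<X_j<X_i)\ge\lambda_iE(X_i-X')^+
$$

votes. Her net gain is at most $\lambda_i(EX'-EX_i)$. By Lemma 1, following the recommendations is an equilibrium. ∎

**Lemma 3.** *Let $X$ have a convex tail $T$, and let $X^*$ have tail $T^*$. Suppose that either $k=0$, or $T^*$ is affine on $[0,k]$ with $T^*(0)=1$. If $E\min\{X,c\}\le E\min\{X^*,c\}$ for all $c\ge k$, then $X^*$ dominates $X$.*

*Proof.* Suppose $k>0$. On $[0,k]$, the function $T^*-T$ is concave and starts at a nonnegative value. Thus $\int_0^c(T^*-T)$ first weakly rises and then weakly falls. It is nonnegative at both ends of $[0,k]$, and hence throughout. ∎

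Taking $X^*$ uniform on $[0,2s]$ and $k=2s$ proves the claim about mean-preserving spreads made after Proposition 2.

**Proof of Proposition 3.** *(a)* Write $s=s_\ell\le v$, $z=ps/p_I$, and $k=z(1-\ell/p)$. An unlisted voter is a swing voter with probability $\beta=(p-\ell)/(1-\ell)$.

Let the Challenger's promise $Y_\ell$ be uniform on $[k,z]$ for listed voters and on $[0,k]$ for the others. Its mean is $(k+\ell z)/2=v$. Let the Incumbent's promise $X_\ell$ be an independent draw from the population distribution of $Y_\ell$ with probability $s/v$, and zero otherwise. Set $\lambda_I=p/z$ and $\lambda_C=p_I/v$.

Among swing voters, $Y_\ell$ is uniform on $[0,z]$. So the Incumbent's optimal promises are exactly those in $[0,z]$, and she gets $\lambda_Is=p_I$ swing votes. Her promise has density $\lambda_C/\beta$ on $(0,k)$ and $\lambda_C$ on $(k,z)$, where empty intervals are ignored. For a listed voter, the Challenger's objective rises up to $k$, is constant up to $z$, and then falls. For an unlisted voter, it is constant up to $k$ and then falls. By Lemma 1, this is an equilibrium.

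Let $(X',Y')$ be another equilibrium with $W=I$, spending $s'$, and multipliers $\lambda_i'$. Since $Y_\ell$ costs $v$, Lemma 1 applied to the two equilibria gives

$$
p_I\le V_I(X',Y_\ell)\le p_I+\lambda_I(s'-s).
$$

Exchanging the equilibria shows that $s'=s$, so both inequalities are equalities. Hence $X'$ is optimal against $Y_\ell$ at multiplier $\lambda_I$, which implies $X'\le z$. Likewise, $Y_\ell$ is optimal against $X'$ at multiplier $\lambda_C'$.

The promise $X'$ is independent of the voter's type and the list, and its tail is continuous by Lemma 2. The Challenger's indifference forces it to have density $\lambda_C'/\beta$ on $(0,k)$ and $\lambda_C'$ on $(k,z)$. Its tail is thus proportional to that of $X_\ell$. The means are equal, so the distributions are equal.

*(b)* Take any equilibrium. Let $Y=X_C$, and let $e=EX_I$, so that $\lambda_I=r/e$. Integrating (3) over $b\ge c$ gives

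$$
E(Y-c)^+\ \ge\ \frac e{2r}\Big[\Big(p_C+r\Big(1-\frac ce\Big)\Big)^+\Big]^2\ \ge\ \frac{[(ep-p_Ic)^+]^2}{2p_Ie}\ =:\ \Phi(e,c). \tag{5}
$$

The second inequality holds because, for $\tau\le1$, the function $(p_C+\tau r)/\sqrt r$ is nonincreasing on $(0,p_C]$, and $r\le p_I\le p_C$. For $c\ge k$, direct integration gives $E(Y_\ell-c)^+=\Phi(s_\ell,c)$. Since $EY\le v=EY_\ell$, Lemma 3 shows that

$$
Y_\ell\text{ dominates }Y\text{ whenever }s_\ell=e. \tag{6}
$$

At $c=0$, inequality (5) gives $e\le2vp_I/p^2$. Hence $e\le\min\{v,2vp_I/p^2\}=s_{\bar\ell}$.

Suppose the Challenger wins. Then $e=v$, so $\bar\ell=\ell^*$. Benefits are $Y$, and $X_{\ell^*}$ has the distribution of $Y_{\ell^*}$. By (6), $F_{\ell^*}$ dominates.

Suppose the Incumbent wins. By Lemma 2, the tail of her promise is $e/v$ times that of $Y$. If $e\ge s_0$, choose $\ell$ with $s_\ell=e$. The tail of $X_\ell$ is $e/v$ times that of $Y_\ell$, so (6) gives the claim. If $e<s_0$, note that $Y_0$ is uniform on $[0,2v]$ and dominates $Y$ by Lemma 3. Since $s_0/v>e/v$, the distribution $F_0$ dominates.

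*(c)* The condition is equivalent to $p\ell^*\le p_I$. It implies $p_I\ge p^2/2$, which is equivalent to $\ell^*\le p$. Also $s_{\ell^*}=v$. Equilibria won by the Challenger were covered in (b). If the Incumbent wins and spends $e$, then (5) gives

$$
E\min\{X_I,c\}\le e-\frac{[(ep-p_Ic)^+]^2}{2p_Iv}.
$$

Let $k$ correspond to $\ell^*$. For $c\ge k$ and $e\le v$, we have $ep-p_Ic\le vp-p_Ik=v\ell^*$. The derivative of the right side in $e$ is therefore at least $1-p\ell^*/p_I\ge0$. At $e=v$, the right side equals $E\min\{X_{\ell^*},c\}$. Lemma 3 gives dominance. A balanced electorate satisfies the condition and has $\ell^*=0$. ∎

**Proof of Proposition 4.** *(a)* Let $\lambda=r_m/v$. Each politician promises uniformly on $[0,1/\lambda]$ to the common list, uniformly on $[0,\eta/\lambda]$ to her private list, and zero to everyone else.

In these three groups, a promise $b>0$ yields respectively $\min\{\lambda b,1\}$, $1-\eta+\min\{\lambda b,\eta\}$, and $\min\{\lambda b,\eta\}$ swing votes per voter. The strategy is therefore optimal at multiplier $\lambda$. It costs $r_m/\lambda=v$, and by symmetry it gets $p/2$ swing votes. Lemma 1 applies. The common list receives $m/(2\lambda)=vm/(2r_m)$, and $\eta\le\zeta$ gives the stated bound.

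*(b)* Integrating (1) gives $v\ge s\ge v(p/2+r)^2/(2r)$. This rearranges to $(1-\sqrt{2r})^2\le1-p$, so $r\ge\zeta^2/2$. Benefits are at most $s/r\le2v/\zeta^2$. The bound is approached in (a) as $m\downarrow0$.

*(c)* Take an equilibrium with $s=v$ and tail $T$. Its $r$ lies in $[\zeta^2/2,p/2]=[r_0,r_p]$, so $r=r_m$ for some $m$. The definition of $\eta$ implies $m+(1-m)\eta=p/2+r_m$. With $\lambda=r/v$, the tail of benefits in (a) is therefore

$$
T_m(b)=\max\{p/2+r-\lambda b,\ m(1-\lambda b),\ 0\}.
$$

Suppose $T(b_0)<T_m(b_0)$. By (1), this means $T(b_0)<m(1-\lambda b_0)$. Convexity and $T(1/\lambda)=0$ then give $T\le T_m$ on $[b_0,\infty)$. Thus $T-T_m$ is first nonnegative and then nonpositive. Its total integral is zero, so $\int_0^cT\ge\int_0^cT_m$ for all $c$. ∎

**Proof of Proposition 5.** In the need-based profile, each politician faces promises that are uniform on $[0,2v]$ among swing voters, whatever her signal. Lemma 1 applies with both multipliers equal to $p/(2v)$.

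Take any equilibrium, and let $x(\cdot)$ be the quantile function of benefits. For bounded variables with given marginals, the comonotone coupling maximizes the expectation of a continuous supermodular function (Tchen, 1980). Together with concavity, this gives

$$
Eu(X,q)\le\int_0^1u(x(q),q)\,dq\le\int_0^1u(2vq,q)\,dq+\int_0^1w(q)\,(x(q)-2vq)\,dq. \tag{7}
$$

*Sufficiency of (2).* By Proposition 2, $x$ is convex and nondecreasing, with $x(0+)=0$. Hence $x(q)=\int(q-a)^+\,\nu(da)$ for a measure $\nu$ on $[0,1)$, and $\int(1-a)^2\,\nu(da)=2s$. Condition (2) holds with equality at $a=0$. Integrating it against $\nu$ gives $\int wx\le2s\int qw\le2v\int qw$. The last term in (7) is nonpositive.

*Necessity of (2).* Suppose that (2) fails at $a$. For small $\varepsilon$, take common data with two segments. The first has measure $\varepsilon$ and swing probability $pa$. The second has swing probability $pZ$, where $Z=(1-\varepsilon a)/(1-\varepsilon)$. By Proposition 1, benefits in the segments are uniform on $[0,2va]$ and $[0,2vZ]$.

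The first segment has weight $\varepsilon_1=\varepsilon a$ among swing voters and $\varepsilon_2=\varepsilon(1-pa)/(1-p)$ among partisans. Note that $p\varepsilon_1+(1-p)\varepsilon_2=\varepsilon$. In class $h\in\{1,2\}$, the variable $X/(2v)$ has distribution function $\varepsilon_h\min\{y/a,1\}+(1-\varepsilon_h)y/Z$ on $[0,Z]$. Inverting it gives the quantile function of benefits,

$$
x_h(q)=2v\big[q+\varepsilon(1-a)q-\varepsilon_h(\min\{q/a,1\}-q)\big]+O(\varepsilon^2),
$$

uniformly in $q$.

Now build new data. Keep the joint distribution of class and promises, and let $q$ be the rank of a voter's benefit within her class. Assign party labels to partisans independently of everything else. Then $q$ is uniform and independent of political type, as required. Give each politician her own promise as her signal. Following the signals is an equilibrium, because every deviation was already available before.

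The average of $x_h(q)-2vq$ over the two classes is $\frac{2v\varepsilon}{a}[(q-a)^+-(1-a)^2q]+O(\varepsilon^2)$. Welfare therefore exceeds that of the need-based equilibrium by

$$
\frac{2v\varepsilon}a\int_0^1w(q)\big[(q-a)^+-(1-a)^2q\big]\,dq+o(\varepsilon).
$$

This is positive for small $\varepsilon$.

*Signals independent of being a swing voter.* In this case, promising slightly more than $b$ to everyone gives $L$ at least $p(1-T(b))$ swing votes. With $\gamma=r/p$, Lemma 1 gives $T(b)\ge\frac12+\gamma-\gamma b/v$. The positive part of the right side has integral $v(\frac12+\gamma)^2/(2\gamma)\ge v$, with equality only at $\gamma=\frac12$. Since $s\le v$, benefits are uniform on $[0,2v]$. By (7), they cannot improve on the need-based equilibrium.

*Income shortfalls.* Condition (2) compares the averages of $w$ under the densities $2(q-a)^+/(1-a)^2$ and $2q$. The first strictly dominates the second in the first-order sense, since their ratio is nondecreasing and not constant. Here $w(q)=U'((2v-\alpha)q)$. It is nonincreasing if $v\ge\alpha/2$ and strictly increasing otherwise, which proves the last claim. ∎

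### B Extensions: more politicians and small ideological stakes

First, let $K\ge2$ politicians each maximize their votes subject to the budget $v$. A swing voter chooses the largest promise, with ties split equally. Without data, the symmetric equilibrium distribution of promises is $M(x)=(x/(Kv))^{1/(K-1)}$ on $[0,Kv]$ (Myerson, 1993). Call an equilibrium *symmetric* if relabeling the politicians leaves the joint distribution of promises and swing status unchanged.

**Proposition 6.** *In every symmetric equilibrium under any data, each politician's distribution of promises is a mean-preserving spread of $M$.*

*Proof.* Each politician gets $p/K<p$ swing votes. The supergradient argument in Lemma 1 gives politician 1 a multiplier $\lambda>0$ and shows that her promise $X$ has mean $v$.

Let $\Omega(b)$ be the measure of swing voters whom she wins with promises below $b$. Withdrawing all her promises below $b$ loses at most $\Omega(b)$ votes. By symmetry, raising them all to $b$ gains at least $(K-1)\Omega(b)$. With $\psi(b)=E(b-X)^+$, it follows that

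$$
(K-1)\lambda E[X\mathbf 1(X<b)]\le(K-1)\Omega(b)\le\lambda\psi(b).
$$

Almost everywhere, $E[X\mathbf 1(X<b)]=b\psi'(b)-\psi(b)$. Hence $\psi(b)/b^{K/(K-1)}$ is nonincreasing.

Jensen's inequality gives $\psi(b)\ge b-v$ for all $b$. Using this at $b=Kv$ yields $\psi(b)\ge(K-1)v\,(b/(Kv))^{K/(K-1)}$ for $b\le Kv$. These two lower bounds are the values of $\psi$ under $M$, above and below $Kv$ respectively. The means are equal, which proves the claim. ∎

Now return to the model of Section 3. Give each swing voter a bias $\xi$ with $|\xi|\le\varepsilon$, so that she compares $X_I+\xi$ with $X_C$. Data may reveal $\xi$.

**Proposition 7.** *Let $\varepsilon\to0$ along a sequence. Any corresponding sequence of equilibria, under any data, has a subsequence whose distributions of benefits converge weakly to a distribution that satisfies the conditions of Proposition 2 for some $W$.*

*Proof.* For $\varepsilon<v$, Lemma 1 still holds, since a politician who spends nothing can be beaten at a cost below $v$.

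The loser can promise $v$ to everyone, so Markov's inequality gives $s\ge p_W(v-\varepsilon)$. Promising zero gives $\lambda_iEX_i\le p_i$. The multipliers are therefore bounded above. A uniform promise $b>\varepsilon$ gives $p-v/(b-\varepsilon)-\lambda_ib\le p_i$. For a large fixed $b$, this bounds the multipliers away from zero. Since $X_i\le1/\lambda_i$, promises are uniformly bounded.

Pass to a subsequence along which $W$ is fixed, the multipliers converge, and the joint distribution of swing status and promises converges weakly. Consider the deviation from $X_i$ to $\varphi(X_i)$, with $\varphi\ge0$ bounded and continuous. By the portmanteau theorem, the limit satisfies

$$
\pi(\varphi(X_i)>X_j)-\lambda_iE\varphi(X_i)\le p_i-\lambda_iEX_i.
$$

Lusin's theorem extends this to bounded measurable $\varphi$. Replacing $\varphi$ by $\varphi+\delta$ and letting $\delta\downarrow0$ extends it to the event $\varphi(X_i)\ge X_j$.

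Taking $\varphi(x)=x$ on the support gives $\pi(X_i\ge X_j)\le p_i$ for both $i$. Since $p_I+p_C=p$, ties among swing voters have measure zero and $V_i=p_i$. Random deviations are mixtures of deterministic ones, and unbounded deviations are improved by truncation. The limit therefore satisfies Lemma 1 in the model without biases, with each politician's promise as her signal. Proposition 2 applies. ∎
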